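# An Asynchronous Interior-Point Algorithm with Õ(√νᵢ log(1/ε)) Evaluations of Each Self-Concordant Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear function over a bounded intersection of convex sets, starting from a given interior point. Set $i$ is held by a computing unit that returns the exact gradient and Hessian of a self-concordant barrier with parameter $\nu_i$. Classical path following queries every unit about $\sqrt{\sum_j\nu_j}\,\log(1/\varepsilon)$ times. We give a deterministic algorithm that queries unit $i$ only $\sqrt{\nu_i}\,\log(1/\varepsilon)$ times, up to logarithmic factors. This bound holds for all units simultaneously and does not depend on the dimension. Up to logarithmic factors, it is optimal among short-step methods. The algorithm is also asynchronous. If unit $i$ answers within a known number $D_i$ of rounds, then about $\sqrt{\sum_i\nu_i(1+D_i)^2}\,\log(1/\varepsilon)$ rounds suffice, so the root mean square of the delays replaces their maximum. In each round a coordinator solves one linear system in exact arithmetic. The main device is to increase the weight of a barrier slightly whenever it is queried. We apply the result to convex quadratically constrained quadratic programs, systems of matrix inequalities, and two-stage convex programs.

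## 1 Introduction

We study the problem

$$
\text{minimize}\quad c^Tx\qquad\text{subject to}\quad x\in \overline K,\qquad K=K_1\cap\dots\cap K_m, \tag{1}
$$

where each $K_i\subset\mathbb R^n$ is open and convex and has a self-concordant barrier $b_i$ with parameter $\nu_i\ge1$. Every constraint may involve all the variables. The data of $K_i$ belong to computing unit $i$. A *query* sends a point to that unit, which returns the gradient and Hessian of $b_i$ there. This may require a pass over many quadratic constraints, the Schur complement matrix of a matrix inequality, or the solution of a subproblem in private variables.

The interior-point method (IPM) of Nesterov and Nemirovskii [15] follows the central path of $\sum_ib_i$. It takes $O(\sqrt\nu\log(1/\varepsilon))$ steps, where $\nu=\sum_i\nu_i$, and it queries every unit at every step. The load on one unit therefore grows with the size of the rest of the problem, and every step waits for the slowest unit.

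Chen and Liu [3] respond to the cost of IPMs on convex quadratically constrained quadratic programs (QCQPs) with a distributed first-order method, PC²PM. It handles non-separable constraints without decomposing their matrices. They leave open its convergence rate, its extension to general convex problems, and an asynchronous implementation. We obtain a linear rate, general convex constraints and asynchrony together, with a different algorithm of second order. We prove nothing about PC²PM itself.

The closest earlier work is on lazy updates in IPMs. Karmarkar [8] updates Hessian terms lazily but keeps the gradient current. Stochastic and robust central path methods [5, 11, 2, 7, 12] go further and work with stale copies of blocks of variables. For blocks of bounded size, their analyses give polylogarithmically many updates per halving of the gap *on average over the blocks*. Such bounds allow one block to be updated at almost every step, and Section 4.2 shows that the ordinary central path can force this. For subgradient oracles, Dong et al. [6] bound the total number of calls by roughly the sum of the block dimensions. Gradient sliding [9] separates the oracle complexities of two terms, at rates polynomial in $1/\varepsilon$. We know of no earlier bound that gives every barrier its own $\sqrt{\nu_i}$.

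Suppose that $K$ is bounded and that an interior point of asymmetry at most $\kappa$ is given (Assumption 1). Suppose also that unit $i$ answers within a known number $D_i\ge0$ of rounds. Put

$$
V=\sum_{i=1}^m\nu_i(1+D_i)^2,\qquad \Lambda=\ln\frac{2\kappa V}{\varepsilon}.
$$

Our algorithm reaches relative accuracy $\varepsilon$ with the following guarantees.

(i) **Every** unit $i$ is queried $O(\sqrt{\nu_i}\,\Lambda\log^6(2V))$ times. Apart from logarithms, this is what the IPM would need if $K_i$ were the only constraint.

(ii) The number of rounds is $O(\sqrt V\Lambda\log^4(2V))$, and the coordinator never waits after initialization. A synchronous IPM has $(1+\max_iD_i)\sqrt\nu$ in place of $\sqrt V$.

(iii) A round costs the coordinator one $n\times n$ linear solve and, on average, $O(\sqrt m\,n^2\log^2(2V))$ other arithmetic operations. No individual Hessian is decomposed.

Several ingredients are borrowed. Sums of Taylor models at stale points appear in incremental Newton methods [16]. Testing movement over dyadic time windows comes from robust IPMs [7, 12]. Weights have been adapted along the central path to reduce the number of steps [10, 13], and multiplicative reweighting of troublesome constraints is the idea of Clarkson's algorithm [4]. The new steps are to tie each weight to the number of queries, and to remove the resulting errors on dyadic deadlines.

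Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats implementation, Section 5 gives applications, and Section 6 concludes. Parameter values and the longer proofs are in the appendices.

## 2 Algorithm Description

### 2.1 Short-Step Path Following

A *$\nu_i$-self-concordant barrier* is a convex $C^3$ function $b_i:K_i\to\mathbb R$ that tends to $+\infty$ at the boundary of $K_i$ and satisfies

$$
|D^3b_i(z)[v,v,v]|\le2\|v\|_{i,z}^3,\qquad |\nabla b_i(z)^Tv|\le\sqrt{\nu_i}\,\|v\|_{i,z}.
$$

Here $H_i=\nabla^2b_i$ and $\|v\|_{i,z}^2=v^TH_i(z)v$. The Hessians may be singular. We write $\|u\|^*_{i,z}$ for the least $C$ such that $|u^Tv|\le C\|v\|_{i,z}$ for all $v$, and set it to $\infty$ if there is none. For a positive definite $M$, let $\|v\|_M^2=v^TMv$.

Given weights $w_i\ge1$, path following approximately maintains

$$
c_t+\sum_iw_i\nabla b_i(x_t)=0 \tag{2}
$$

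while the vector $c_t$ changes slowly. The initial vector $c_0$ makes (2) true at the starting point. It is first shrunk almost to zero and then replaced by a growing multiple of $c$.

### 2.2 An Asynchronous Algorithm with Query-Driven Weights

Time is divided into rounds, and delays are bounded as in [1]. The answer to a query sent to unit $i$ in round $s$ is available by round $s+D_i$, where $D_i$ is an integer. We buffer the answer and *install* it in exactly that round.

Let $h_i$ be the least power of two greater than $D_i$, and put

$$
W=\sum_i\nu_ih_i^2,\qquad L=1+\lceil\log_4(2W)\rceil .
$$

Then $V\le W\le4V$, $L\ge2$ and $h_i\le2^{L-1}$. The *level* $\ell(t)$ of round $t$ is the largest $j\le L-1$ such that $2^j$ divides $t$. Appendix A specifies a step length $\gamma$, a growth rate $\eta$, the horizon $T$ and the vectors $c_t$.

**Weights.** Query number $k$ of unit $i$ is assigned the weight

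$$
h_i^2\big(1+\eta/\sqrt{\nu_i}\big)^k, \tag{3}
$$

where the initial query has number $0$.

**Models.** For unit $i$, let $t_i$ be the round in which its currently installed query was sent. Let $z_i=x_{t_i}$, and let $w_i$ be the weight of that query. The coordinator replaces $\nabla b_i$ by

$$
p_i(x,t)=\nabla b_i(z_i)+H_i(z_i)(x-z_i)+a_i(t)e_i,\qquad
a_i(t)=\max\Big\{0,\;1-\frac{t-t_i-D_i}{2^{\ell(t_i)}}\Big\}. \tag{4}
$$

The vector $e_i$ is a *corrector*. It fades to zero over the $2^{\ell(t_i)}$ rounds after its installation. Each round has three updates.

- **Newton update.** Compute $x_t$ from the linear system
$$
c_t+\sum_iw_i\,p_i(x_t,t)=0. \tag{5}
$$

- **Query update.** If $\ell(t)=L-1$, query every unit at $x_t$. Otherwise, consider a unit $i$ last queried in round $s$. Query it at $x_t$ if, for some $j\le\ell(t)$,
$$
h_i\le2^j\le t-s\qquad\text{and}\qquad\|x_t-x_{t-2^j}\|_{i,x_s}>\gamma. \tag{6}
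$$
Let $Q_t$ be the set of queried units.

- **Corrector update.** For each unit $i$ queried in round $s=t-D_i\ge1$, let $w_i'$ be the weight of that query. Using the old model, compute
$$
e_i'=\frac{w_i}{w_i'}\,p_i(x_t,t)-\nabla b_i(x_s)-H_i(x_s)(x_t-x_s). \tag{7}
$$
Then replace $(t_i,z_i,w_i,e_i)$ by $(s,x_s,w_i',e_i')$.

The choice (7) leaves $w_ip_i(x_t,t)$ unchanged, so (5) still holds at the end of the round.

Unit $i$ is queried only at multiples of $h_i>D_i$. It therefore has at most one outstanding query, and the Hessian needed in (6) is always installed.

> **Algorithm 1**
>
> 1. **Initialization.** Query all units at $x_0$ and wait for their answers. Set $t_i=0$, $z_i=x_0$, $w_i=h_i^2$, $e_i=0$ and $c_0=-\sum_iw_i\nabla b_i(x_0)$.
> 2. **For** $t=1,\dots,T$:
>    - choose $c_t$ by Appendix A and solve (5);
>    - send the queries in $Q_t$;
>    - install the answers that are due, using (7).
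> 3. **Return** $x_T$.

By (3), a frequently queried unit becomes exponentially heavy. We will show that the total weight $\sum_i\nu_iw_i$ at most doubles. No unit can therefore be queried often.

## 3 Convergence Analysis

**Assumption 1.** The set $K$ is bounded and $c\ne0$. We are given the numbers $\nu_i$ and $D_i$, a point $x_0\in K$, and a number $\kappa\ge1$ such that $x_0-(y-x_0)/\kappa\in\overline K$ for all $y\in K$.

If $K$ lies between two balls centered at $x_0$, the ratio of their radii is a valid $\kappa$. We first recall standard facts from [15, Chapter 2] and [14, Chapter 4].

**Lemma 1.** *Let $z\in K_i$, $y\in\mathbb R^n$ and $\delta=\|y-z\|_{i,z}$.*

*(a) If $\delta<1$, then $y\in K_i$ and $(1-\delta)^2H_i(z)\preceq H_i(y)\preceq(1-\delta)^{-2}H_i(z)$.*

*(b) If $\delta<1$, then $\|\nabla b_i(y)-\nabla b_i(z)-H_i(z)(y-z)\|^*_{i,z}\le\delta^2/(1-\delta)$.*

*(c) If $y\in K_i$, then $\nabla b_i(z)^T(y-z)\le\nu_i$ and $(\nabla b_i(y)-\nabla b_i(z))^T(y-z)\ge\delta^2/(1+\delta)$.*

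Part (b) follows by integrating (a) along the segment. The next estimate is also known in robust IPMs (compare [11, Lemma D.3]).

**Lemma 2.** *If $y,z\in K_i$ and $\|p-\nabla b_i(z)\|^*_{i,z}\le1$, then $p^T(y-z)\le4\nu_i$.*

*Proof.* Let $d=y-z$, $\delta=\|d\|_{i,z}$ and $z'=z+d/2$. Lemma 1(c) gives $\nabla b_i(z')^Td\le2\nu_i$ and
$$
(\nabla b_i(z')-\nabla b_i(z))^Td\ge\frac{\delta^2}{2+\delta}\ge\delta-2 .
$$
Hence $p^Td\le\nabla b_i(z)^Td+\delta\le2\nu_i+2\le4\nu_i$. ∎

Let $M_t=\sum_iw_iH_i(z_i)$, with the models installed at the end of round $t$. Let $\Phi_t$ be the sum over $i$ of $\nu_i$ times the weight of the latest query sent to unit $i$ up to round $t$. Thus $\Phi_0=W$, and the installed weights satisfy $\sum_i\nu_iw_i\le\Phi_t$.

**Definition 1.** The vector $c_t$ is *admissible* if $\|c_t-c_{t-1}\|_{M_{t-1}^{-1}}\le\gamma/2$.

The main estimates hold for every admissible sequence.

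**Proposition 1.** *Put $\rho=3L\gamma$ and $\beta=5L\rho^2$. Suppose that Assumption 1 holds, $t\le T$, and $c_1,\dots,c_t$ are admissible. Then the algorithm is well defined through round $t$, with $x_t\in K$ and $M_t\succ0$. Moreover, for $t\ge1$:*

*(a) $\|x_t-x_{t-1}\|_{M_{t-1}}\le\gamma$.*

*(b) If unit $i$ was queried in round $s\le t$, and no later query of that unit was installed before round $t$, then $\|x_t-x_s\|_{i,x_s}\le\rho$.*

*(c) The weights of the queries sent in round $t$ sum to at most $3\cdot4^{\ell(t)}$.*

*(d) $\Phi_t\le2W$.*

*(e) Every corrector installed so far satisfies $\|e_i\|^*_{i,z_i}\le\beta$.*

*Proof.* See Appendix B.1. ∎

**Theorem 1 (Convergence and Queries per Unit).** *Let Assumption 1 hold and let $\varepsilon\in(0,1)$. With exact answers and exact arithmetic, Algorithm 1 queries only points of $K$ and returns $x_T\in K$ with*

$$
c^Tx_T-\min_{\overline K}c^Tx\le\varepsilon\Big(\max_{\overline K}c^Tx-\min_{\overline K}c^Tx\Big).
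$$

*It takes $O(\sqrt V\Lambda\log^4(2V))$ rounds, including the initial wait. For every $i$, it queries unit $i$ at most*

$$
O\big(\sqrt{\nu_i}\;\Lambda\log^6(2V)\big)
$$

*times. All implied constants are absolute.*

*Proof.* See Appendix B.2. ∎

If a query to unit $i$ costs at most $E_i$, the total cost of the queries is $\sum_i\sqrt{\nu_i}E_i$ times logarithmic factors. The classical bound has $\sqrt\nu\sum_iE_i$ instead. The algorithm does not need to know the costs $E_i$.

Call a method *short-step* if the following holds for every $i$. Each query point of unit $i$ other than $x_0$, and also the output, is within distance $1/2$ in $\|\cdot\|_{i,z}$ of a point $z$ at which unit $i$ has already answered. Algorithm 1 is short-step by Proposition 1(b). A standard argument on the growth of a barrier (compare [17]) gives a lower bound for this class.

**Proposition 2.** *For all positive integers $\nu_1,\dots,\nu_m$, there is an instance with $\kappa=1$ on which every short-step method of relative accuracy $\varepsilon$ queries each unit $i$ at least $\sqrt{\nu_i}\ln\frac1{4m\varepsilon}$ times.*

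*Proof.* Give unit $i$ its own set $J_i$ of $\nu_i$ coordinates and the barrier $b_i=-\sum_{j\in J_i}\ln(1-x_j^2)$, which has parameter $\nu_i$. Start at the origin and minimize $\sum_i\nu_i^{-1}\sum_{j\in J_i}x_j$. The range of this objective is $2m$.

At an $\varepsilon$-solution, the mean of $1+x_j$ over $J_i$ is at most $2m\varepsilon$. Since $1-x_j^2\le2(1+x_j)$, Jensen's inequality gives $b_i\ge\nu_i\ln\frac1{4m\varepsilon}$.

The output is joined to the origin, where $b_i=0$, by a chain of short steps. Each step starts at a different query of unit $i$. By Lemma 1(a), its direction has local norm at most $1$ along the whole segment. It therefore increases $b_i$ by at most $\sqrt{\nu_i}$. ∎

For $\varepsilon\le(4V)^{-2}$, this matches the query bound of Theorem 1 within a factor $O(\log^6(2V))$, for all units at once.

## 4 Implementation

### 4.1 Storage of Data and Cost of the Coordinator

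Checking (6) for every unit would cost $mn^2$ operations per round. Positive semidefiniteness allows the units to be checked in groups. Let $\omega$ be any exponent such that a positive definite $n\times n$ system can be solved in $O(n^\omega)$ operations.

**Proposition 3.** *The coordinator can be implemented deterministically with $O\big(T(n^\omega+\sqrt m\,n^2L^2)\big)$ arithmetic operations, counting comparisons and square roots. It stores $O(m)$ matrices of order $n$ and decomposes no individual Hessian.*

*Proof.* Put the installed matrices $H_i(z_i)$ at the leaves of a balanced binary tree. At each node store the sum $S$ of the leaves below it. The depth is $O(L)$ because $m\le W$.

To test the window $(t-2^j,t]$, put $v=x_t-x_{t-2^j}$. Start at the root and expand a node only if $v^TSv>\gamma^2$. This reaches every unit that satisfies (6).

Call a unit *quiet* if it was not queried strictly between rounds $t-2^j$ and $t$. The installed Hessian of a unit is at most twice the Hessian at its latest query point. Since all weights are at least $1$, inequality (11) in Appendix B gives
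$$
\sum_{i\text{ quiet}}v^TH_i(z_i)v\le4^{j+1}\gamma^2 .
$$
Let $q$ be the number of queries sent strictly inside the window. At each depth, at most $\min\{4^{j+1},m\}$ expanded nodes have only quiet leaves, and at most $q$ have other leaves.

There are at most $T/2^j$ windows of length $2^j$, and
$$
\sum_j2^{-j}\min\{4^j,m\}=O(\sqrt m).
$$
The same sum and Proposition 1(c) bound the total number of queries by $O(T\sqrt m)$. Each query lies in at most $L$ windows. In total we evaluate $O(T\sqrt mL^2)$ quadratic forms, each at cost $O(n^2)$.

An installation updates $M_t$ and the tree in $O(n^2L)$ operations. We solve (5) in the difference form (9) of Appendix B. The sum on its right side changes only when a corrector is installed, replaced or exhausted, at cost $O(n)$ each time. ∎

The tree uses only matrix sums and quadratic forms. It can therefore be stored by columns on several machines, as the constraint matrices are in [3].

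### 4.2 Why the Weights Are Needed

The ordinary central path can make a simple barrier travel a long way. Let $N$ be large and $\delta>0$ small. In the variables $(u,y)\in(0,1)\times(-1,1)$, put

$$
b_1=-\ln(1-y^2),\qquad \psi=-N\ln u-\ln(1-u)+b_1,\qquad \chi=2y\sin(\delta\sqrt N\ln u).
$$

A unit vector $v$ in the local norm of $\psi$ has $|v_u|\le u/\sqrt N$ and $|v_y|\le1$. For $k=1,2,3$, the $k$-th derivative of the sine factor is $O(\delta N^{k/2}u^{-k})$. Since $\chi$ is linear in $y$, its first derivative along $v$ is $O(1)$, and its second and third derivatives are $O(\delta)$. For a small absolute constant $\delta$, the function $b_2=2(\psi+\chi)$ is thus a self-concordant barrier with parameter $O(N)$.

Minimize $u$. The central path of $b_1+b_2$ satisfies

$$
\frac{6y}{1-y^2}=-4\sin(\delta\sqrt N\ln u).
$$

So $y$ swings between $-1/2$ and $1/2$ a total of $\Omega(\sqrt N)$ times whenever $u$ is halved. A method that tracks this path with a nearby Taylor model of $b_1$ must query unit 1 that often, although $\nu_1=1$.

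### 4.3 Stopping Criteria and Late Answers

In the last stage of the algorithm, $c_t=\sigma_tc$ with $\sigma_t>0$. By (12) below, the optimality gap is at most $10W/\sigma_t$, which gives a computable stopping test.

If a unit misses its deadline, the coordinator can pause until the answer arrives. This changes neither the iterates nor the number of queries.

## 5 Applications

In this section, $\widetilde O$ hides powers of $\log(2V)$ and one factor $\Lambda$.

### 5.1 Convex QCQPs and Matrix Inequalities

Let $f_k(x)=\frac12x^TP_kx+q_k^Tx+r_k$ with $P_k\succeq0$, for $k=0,\dots,N$. Scale the data so that $|f_k|\le1$ on the unit ball. Let $f^*$ be the minimum of $f_0$ over that ball subject to $f_1,\dots,f_N\le0$, with $f^*=+\infty$ if the problem is infeasible. Suppose that unit $i$ holds $N_i$ of the constraints.

**Corollary 1.** *Let $\varepsilon\in(0,1)$. Without any constraint qualification, one can either conclude that this QCQP is infeasible or find $x$ in the unit ball with $f_0(x)\le f^*+\varepsilon$ and $f_k(x)\le\varepsilon$ for $k\ge1$. Unit $i$ makes $\widetilde O(\sqrt{N_i})$ passes over its matrices and decomposes none of them.*

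*Proof.* Minimize $\zeta+3\xi/\varepsilon$ over the closure of the set defined by
$$
f_k(x)<\xi\quad(k\ge1),\qquad f_0(x)<\zeta<3,\qquad 0<\xi<3,\qquad\|x\|^2<1 .
$$
The logarithmic barrier of a convex quadratic inequality has parameter $1$ [15]. Its derivatives need only a matrix-vector product, a scaling and an outer product. Thus $\nu_i=N_i$, and one extra unit holds the last five inequalities.

The point $(x,\xi,\zeta)=(0,2,2)$ satisfies Assumption 1 with $\kappa=4$. The objective has range at most $13/\varepsilon$, so we apply Theorem 1 with accuracy $\varepsilon^2/13$. If the QCQP is feasible, the output has $\zeta+3\xi/\varepsilon\le f^*+\varepsilon$. This gives $f_0(x)\le f^*+\varepsilon$ and, since $\zeta>-1$, also $\xi\le\varepsilon$. We return $x$ if $\xi\le\varepsilon$ and report infeasibility otherwise. ∎

With one constraint per unit and no delays, Proposition 3 bounds the total work by $\widetilde O(Nn^2+\sqrt N\,n^\omega)$. The classical short-step bound has $N^{3/2}n^2$ as its first term.

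Next consider $m$ linear matrix inequalities of order $k$, under Assumption 1 and without delays. Each log-determinant barrier has parameter $k$. If its derivatives cost $E\ge n^2$ operations, the total work is $\widetilde O(m\sqrt k\,E+\sqrt{mk}\,n^\omega)$. The first term is smaller than the classical one by a factor of $\sqrt m$, up to logarithms.

### 5.2 Two-Stage Convex Programs

Consider

$$
\text{minimize}\quad c^Tx+\sum_{i=1}^md_i^Ty_i\qquad\text{subject to}\quad(x,y_i)\in\overline{C_i},\quad i=1,\dots,m.
$$

Here $d_i\ne0$, and $C_i$ is a bounded open convex set with a $\nu_i$-self-concordant barrier $\psi_i$. The index $i$ may represent a scenario, or a site with private variables. Barrier decomposition methods, such as that of Zhao [18], solve a subproblem for every scenario at each Newton step. Their bounds on the number of steps grow at least as $\sqrt m$.

**Corollary 2.** *Suppose that a strictly feasible point of asymmetry at most $\kappa$ is given. Then relative accuracy $\varepsilon$ is reached with $\widetilde O(\sqrt{\nu_i})$ exact solutions of the centering subproblem*

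$$
b_i(x,\theta_i)=\min\{\psi_i(x,y):d_i^Ty=\theta_i\}
$$

*for each $i$. The number of scenarios enters this bound only through logarithms.*

*Proof.* Let $C$ be a bounded open convex set with a $\nu$-self-concordant barrier, and let $\pi$ be a surjective linear map. Minimizing the barrier over the fibers of $\pi$ gives a $\nu$-self-concordant barrier for $\pi C$ [15, Section 5.1]. Hence $b_i$ has parameter $\nu_i$. Its derivatives follow from those of $\psi_i$ at the minimizer by implicit differentiation.

Apply Theorem 1 in the variables $(x,\theta_1,\dots,\theta_m)$. The new feasible set is a linear image of the old one, so $\kappa$ remains valid and the range of the objective is unchanged. One more subproblem per unit recovers $y_i$. ∎

## 6 Conclusion and Future Works

Up to logarithms, the number of evaluations that a self-concordant barrier needs is governed by its own parameter, whatever constraints accompany it. The same algorithm tolerates known, unequal delays at a cost governed by their root mean square.

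The results are theoretical. The constants are large, we report no experiments, and the coordinator must solve dense $n\times n$ systems. It remains open whether the bound on rounds can be achieved without known delay bounds. It would also be useful to allow inexact answers and to reduce the power of the logarithm.

## Appendix A: Parameters and Update Rule for $c_t$

Set

$$
\gamma=\frac1{300L^4},\qquad \theta=\frac{\gamma}{4\sqrt W},\qquad
T_1=\Big\lceil\frac1\theta\ln\frac{8\kappa W}{\gamma}\Big\rceil,\qquad
T_2=\Big\lceil\frac2\theta\ln\frac{40W}{\gamma\varepsilon}\Big\rceil,
$$

$$
T=T_1+1+T_2,\qquad \eta=\min\Big\{\rho^2,\ \frac{\sqrt W}{3LT}\Big\},\qquad\text{where }\rho=3L\gamma=\frac1{100L^3}.
$$

The linear terms are chosen as follows.

(i) For $1\le t\le T_1$, put $c_t=(1-\theta)c_{t-1}$.

(ii) For $t=T_1+1$, put $c_t=\gamma c\big/\big(4\|c\|_{M_{t-1}^{-1}}\big)$.

(iii) For $t>T_1+1$, put $c_t=(1+\theta)c_{t-1}$.

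## Appendix B: Proofs in Section 3

We will use the following consequence of the Cauchy–Schwarz inequality. If $M=\sum_iw_iH_i(z_i)\succ0$, then

$$
\Big\|\sum_iw_iu_i\Big\|_{M^{-1}}^2\le\sum_iw_i\big(\|u_i\|^*_{i,z_i}\big)^2. \tag{8}
$$

### B.1 Proof of Proposition 1

First note that (b) implies $x_t\in K$, by Lemma 1(a). It also implies $M_t\succ0$. Indeed, if $v^TM_tv=0$, then $\|x_t+\lambda v-z_i\|_{i,z_i}\le\rho$ for all $i$ and all real $\lambda$. The bounded set $K$ then contains every point $x_t+\lambda v$, so $v=0$.

Statements (b), (d) and (e) are trivial at $t=0$. We assume all statements for the rounds before $t$ and prove them for round $t$, in order. Write $d_u=x_u-x_{u-1}$.

**(a)** Subtract equation (5) at the end of round $t-1$ from equation (5) in round $t$. This gives

$$
M_{t-1}d_t=-(c_t-c_{t-1})+\sum_{i\in A}w_i\,2^{-\ell(t_i)}e_i, \tag{9}
$$

where $A$ consists of the units with $t_i\ge1$ and $1\le t-t_i-D_i\le2^{\ell(t_i)}$.

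Fix a level $j$, and consider $i\in A$ with $\ell(t_i)=j$. Since $D_i<h_i\le2^j$, we have $t-2^{j+1}<t_i<t$. This interval contains at most two multiples of $2^j$. By (c) for earlier rounds, these units have total weight at most $6\cdot4^j$.

There are $L$ levels. By (8) and (e), the sum in (9) has $M_{t-1}^{-1}$-norm at most

$$
\sqrt{6L}\,\beta=45\sqrt6\,L^{7/2}\gamma^2\le\gamma/2 .
$$

Since $c_t$ is admissible, (a) follows.

**A consequence of (a).** For $u\le t$, let $\hat z_i(u)$ and $\hat w_i(u)$ be the point and weight of the latest query of unit $i$ sent before round $u$. Either this query is installed at the start of round $u$, or its predecessor is. In the second case, (b) for an earlier round places $\hat z_i(u)$ within local distance $\rho$ of the installed point. Since $(1+\eta)(1-\rho)^{-2}\le2$, Lemma 1(a) and statement (a) give

$$
\sum_i\hat w_i(u)\,\|d_u\|^2_{i,\hat z_i(u)}\le2\gamma^2. \tag{10}
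$$

Now let $j\le\ell(t)$. Let $I_j$ be the set of units not queried strictly between rounds $t-2^j$ and $t$. For these units, $\hat z_i(u)$ and $\hat w_i(u)$ are constant over $t-2^j<u\le t$. The triangle inequality for the seminorm in (10), restricted to $I_j$, yields

$$
\sum_{i\in I_j}\hat w_i(t)\,\|x_t-x_{t-2^j}\|^2_{i,\hat z_i(t)}\le2\cdot4^j\gamma^2. \tag{11}
$$

**(b)** We may assume $s<t$. Let $s'$ be the next query round of unit $i$ if it precedes $t$, and put $s'=t$ otherwise. By hypothesis, $t\le s'+D_i$. Let $u$ be the largest multiple of $h_i$ with $s\le u<s'$. Then $t-u\le h_i+D_i<2h_i$.

Unit $i$ was not queried during $(s,u]$, so this interval contains no multiple of $2^{L-1}$. Partition it into maximal dyadic intervals $(k2^j,(k+1)2^j]$. Their lengths lie between $h_i$ and $2^{L-2}$, and each length occurs at most twice. Each interval was examined in (6) at its right endpoint and triggered no query. Therefore

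$$
\|x_u-x_s\|_{i,x_s}\le2(L-1)\gamma .
$$

Each remaining step $d_v$, with $u<v\le t$, satisfies $\|d_v\|_{i,x_s}\le\sqrt2\,\gamma/h_i$. For $v\le s'$ this follows from (10), since $\hat z_i(v)=x_s$ and $\hat w_i(v)\ge h_i^2$. For $v>s'$ it follows from (a), since the query of round $s$ is the one installed at the start of round $v$.

These steps contribute at most $3\gamma$. The total is at most $(2L+1)\gamma\le\rho$.

**(c)** Suppose that $\ell(t)<L-1$. The units that satisfy (6) for a given $j$ belong to $I_j$. By (11), their old weights $\hat w_i(t)$ sum to at most $2\cdot4^j$. Summing over $j\le\ell(t)$ gives at most $\frac83\,4^{\ell(t)}$.

If $\ell(t)=L-1$, the old weights sum to at most $\Phi_{t-1}\le2W\le4^{\ell(t)}$.

In both cases the new weights exceed the old ones by a factor of at most $1+\eta\le9/8$. This proves (c).

**(d)** For $u\le t$, use (3), the Cauchy–Schwarz inequality, (c), and (d) for round $u-1$:

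$$
\Phi_u-\Phi_{u-1}=\eta\sum_{i\in Q_u}\sqrt{\nu_i}\,\hat w_i(u)
\le\eta\Big(\sum_{i\in Q_u}\hat w_i(u)\Big)^{1/2}\Phi_{u-1}^{1/2}
\le\eta\sqrt{6W}\,2^{\ell(u)} .
$$

At most $T/2^j$ of the rounds $1,\dots,T$ have level $j$. Hence $\sum_{u=1}^T2^{\ell(u)}\le LT$, and

$$
\Phi_t\le W+\eta\sqrt{6W}\,LT\le2W .
$$

**(e)** We carry through the induction the stronger bound

$$
\|e_i\|^*_{i,z_i}\le4\rho^2\sum_{k=0}^{L-1-\ell(t_i)}(1-\rho)^{-k}.
$$

Its right side is at most $4L\rho^2/(1-L\rho)\le\beta$.

Suppose that the query of round $s$ is installed in round $t=s+D_i$. Let $t_i,z_i,w_i,e_i$ and $p=p_i(x_t,t)$ refer to the old model. Put $q=\nabla b_i(x_s)+H_i(x_s)(x_t-x_s)$. By (b), each of

$$
\|x_t-z_i\|_{i,z_i},\qquad\|x_s-z_i\|_{i,z_i},\qquad\|x_t-x_s\|_{i,x_s}
$$

is at most $\rho$. In particular, $\|p\|^*_{i,z_i}\le\sqrt{\nu_i}+\rho+\beta\le1.1\sqrt{\nu_i}$. Rewrite (7) as

$$
e_i'=\big(p-\nabla b_i(x_t)\big)-\Big(1-\frac{w_i}{w_i'}\Big)p-\big(q-\nabla b_i(x_t)\big).
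$$

We have $0\le1-w_i/w_i'\le\eta/\sqrt{\nu_i}$ and $\eta\le\rho^2$. Lemma 1(a) and (b) then give

$$
\|e_i'\|^*_{i,x_s}\le\frac{a_i(t)\|e_i\|^*_{i,z_i}+\frac{\rho^2}{1-\rho}+1.1\eta}{1-\rho}+\frac{\rho^2}{1-\rho}
\le\frac{a_i(t)\|e_i\|^*_{i,z_i}}{1-\rho}+4\rho^2 .
$$

If $a_i(t)=0$, the stronger bound follows at once. Otherwise $0<a_i(t)\le1$ and $t_i<s<t_i+2^{\ell(t_i)}$. Thus $s$ lies strictly between two consecutive multiples of $2^{\ell(t_i)}$, so $\ell(s)\le\ell(t_i)-1$. The stronger bound for $e_i$ now implies the one for $e_i'$. ∎

### B.2 Proof of Theorem 1

Write $\operatorname{wd}(u)=\max_{\overline K}u^Tx-\min_{\overline K}u^Tx$. Suppose that $c_1,\dots,c_t$ are admissible. We first derive three bounds at the end of round $t$. Put $p_i=p_i(x_t,t)$. By Proposition 1(b) and (e),

$$
\|p_i-\nabla b_i(z_i)\|^*_{i,z_i}\le\rho+\beta\le0.1,\qquad\|p_i\|^*_{i,z_i}\le1.1\sqrt{\nu_i}.
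$$

First, (5), (8) and Proposition 1(d) give $\|c_t\|_{M_t^{-1}}\le2\sqrt W$.

Second, for every $y\in K$, Lemma 2 gives

$$
p_i^T(y-x_t)=p_i^T(y-z_i)+p_i^T(z_i-x_t)\le4\nu_i+1.1\sqrt{\nu_i}\,\rho\le5\nu_i .
$$

Multiplying by $w_i$, summing and using (5), we obtain

$$
c_t^T(x_t-y)\le10W. \tag{12}
$$

Third, suppose that $\|v\|_{M_t}\le1/2$. Since $w_i\ge1$, we have $\|x_t\pm v-z_i\|_{i,z_i}\le\rho+1/2<1$ for all $i$. So $x_t\pm v\in K$, and consequently

$$
\|u\|_{M_t^{-1}}\le\operatorname{wd}(u)\qquad\text{for all }u. \tag{13}
$$

**Admissibility.** We proceed by induction. Rules (i) and (iii) of Appendix A change the linear term by a vector of dual norm at most $2\theta\sqrt W=\gamma/2$.

For rule (ii), Lemma 1(c) gives $-c_0^T(y-x_0)\le W$ for all $y\in\overline K$. Applying this to $x_0-(y-x_0)/\kappa$ gives $c_0^T(y-x_0)\le\kappa W$. Hence

$$
\operatorname{wd}(c_{T_1})\le2\kappa We^{-\theta T_1}\le\gamma/4 .
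$$

By (13), the old linear term has dual norm at most $\gamma/4$. The new one has dual norm exactly $\gamma/4$. So every $c_t$ is admissible, and Proposition 1 applies through round $T$.

**Accuracy.** We have $c_T=\sigma c$. By (13) and the inequality $\ln(1+\theta)\ge\theta/2$,

$$
\sigma\ge\frac{\gamma}{4\operatorname{wd}(c)}(1+\theta)^{T_2}\ge\frac{10W}{\varepsilon\operatorname{wd}(c)} .
$$

Inequality (12) now gives the stated accuracy.

**Rounds.** We have $L=O(\log(2V))$ and $\ln(1/\gamma)=O(L)$. Appendix A therefore gives $T=O(\sqrt W L^4\Lambda)$. The initial wait lasts at most $\max_iD_i\le\sqrt V$ rounds.

**Queries.** Suppose that unit $i$ is queried $k_i$ times after initialization. By (3) and Proposition 1(d),

$$
\big(1+\eta/\sqrt{\nu_i}\big)^{k_i}\le\Phi_T\le2W .
$$

It follows that

$$
k_i\le\frac{2\sqrt{\nu_i}\,\ln(2W)}{\eta}
=2\sqrt{\nu_i}\,\ln(2W)\max\Big\{10^4L^6,\ \frac{3LT}{\sqrt W}\Big\}
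=O\big(\sqrt{\nu_i}\,(L^7+L^6\Lambda)\big).
$$

Since $L=O(\Lambda)$, this is $O(\sqrt{\nu_i}\,\Lambda\log^6(2V))$. ∎
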